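# Lower Bounds for Joint Small-Ball Probabilities of Moving Sums of Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limit theorems for kernel estimators with dependent functional data often assume that two observations fall in the same small ball with probability $O(\phi^2)$, where $\phi$ is the probability of the ball. Daoudi, Chikr Elmezouar and Alshahrani use this condition for the conditional hazard of quasi-associated data, and their example is an equally weighted moving sum of $m$ i.i.d. curves. We determine how far this example can be taken. For every $m\ge2$ and every innovation law on a separable Hilbert space, we prove that at almost every centre where the condition holds, $\phi(h)\sim ch^d$ with an integer $d$. If the innovations charge no finite-dimensional affine subspace, the condition fails at almost every centre. Where $-\log\phi$ is comparable to a regularly varying function of negative index, the joint probability is almost everywhere at least $\phi^{2-\delta}$ for some $\delta>0$. We find the exact exponent for Gaussian innovations with polynomially decaying eigenvalues. For bounded densities with finite variance in dimension $d$, the constant in the condition has geometric mean at least $m^{d/2}$, which is sharp up to a factor $\sqrt{\pi d}$. The obstacle lies in the hypothesis only: under standard smoothness and bandwidth conditions, the hazard estimator keeps its rate and its normal limit for every non-atomic innovation law.

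**Keywords:** small-ball probability; moving sum; conditional hazard function; quasi-association; functional data

**MSC:** 62G20; 62R10; 60B11

## 1. Introduction

In nonparametric statistics for curves, the probability $\phi_r(h)$ of a small ball around $r$ takes the place of the density [1]. For dependent data, one must also control the probability that two observations fall in the same ball. The usual assumption, found in Masry [2] for strongly mixing processes, is that this probability is $O(\phi_r(h)^2)$.

Daoudi, Chikr Elmezouar and Alshahrani [3] make this assumption, their (P6), for Hilbertian data that are quasi-associated in the sense of Douge [4]. They study the almost complete convergence and asymptotic normality of a conditional hazard estimator. Their example is a moving sum of independent curves, and they treat (P6) as a known property of such linear processes. However, their curves are quadratic polynomials and so lie in a space of dimension three.

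Weaker assumptions are also in use. Recently, Matsuoka and Torrent [5] allowed the upper bound $O(\phi_r^\theta)$ with $\theta>3/2$. To our knowledge, it has not been determined which innovations are compatible with either bound.

For Gaussian innovations of infinite rank, the Feldman–Hájek theorem shows that the law of two consecutive sums is singular with respect to the product of its marginals. This does not settle the matter, because (P6) concerns only the diagonal. Example 2 below has a singular joint law and satisfies (P6) almost everywhere. Gaussian small balls with random centres were studied by Dereich [6].

For general laws, the closest results come from additive combinatorics. Kontoyiannis and Madiman [7] and Green, Manners and Tao [8] study random variables whose entropy grows little under addition. Cladek and Tao [9] bound the additive energy of regular fractal measures in $\mathbb R^d$. These works take place in locally compact groups. In a Hilbert space there is no Haar measure, and the differentiation theorem for balls can fail [10].

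In this paper, we prove lower bounds for the joint small-ball probability of equally weighted moving sums.

- Theorem 1 shows that, outside a null set of centres, (P6) can hold only on the finite-dimensional, absolutely continuous part of the covariate law. It assumes nothing about the innovation law.
- Theorem 2 shows that a whole power of $\phi_r$ is lost, almost everywhere, when small-ball probabilities are of exponential type.
- Theorems 3 and 4 give the exact exponent for Gaussian curves with polynomial spectrum, and the growth of the constant with the dimension for bounded densities.

The proof of Theorem 1 adapts the Weil–Mackey construction of a locally compact group from a measure [11]; see [12] for related results on approximate subgroups. The proof of Theorem 2 borrows an information inequality from [13] and the idea of localizing a measure by a Gaussian observation from [14].

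Section 2 introduces the model, and Section 3 contains the lower bounds. Section 4 treats estimation and confidence intervals without (P6). Section 5 returns to the simulation model of [3], and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Model and Estimator

Let $\mathcal H$ be a separable real Hilbert space with closed balls $B(r,h)$. Let $(\Gamma_j)$ be i.i.d. with law $\mu$ on $\mathcal H$. Fix $m\ge2$ and set

$$R_i=\Gamma_{i+1}+\dots+\Gamma_{i+m}.\tag{1}$$

The law of $R_i$ is $\nu=\mu^{*m}$. "Almost every" refers to $\nu$ unless stated otherwise. For $r$ in the support of $\nu$, put

$$\phi_r(h)=\nu(B(r,h)),\qquad \Psi_r(h)=\mathbb P\big(R_0,R_1\in B(r,h)\big),\qquad \kappa_r(h)=\frac{\Psi_r(h)}{\phi_r(h)^2}.$$

A real response $S_i$ has conditional distribution function $F^r$, density $f^r$ and hazard $Z^r=f^r/(1-F^r)$ given $R_i=r$. For a kernel $K$, a distribution function $H$ and bandwidths $h_K,h_H\to0$, write

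$$K_i=K\Big(\frac{\|R_i-r\|}{h_K}\Big),\qquad H_i=H\Big(\frac{s-S_i}{h_H}\Big),\qquad H_i'=H'\Big(\frac{s-S_i}{h_H}\Big).$$

The estimators of [3] are

$$\hat F^r(s)=\frac{\sum_{i=1}^nK_iH_i}{\sum_{i=1}^nK_i},\qquad \hat f^r(s)=\frac{\sum_{i=1}^nK_iH_i'}{h_H\sum_{i=1}^nK_i},\qquad \hat Z^r(s)=\frac{\hat f^r(s)}{1-\hat F^r(s)}.$$

## 3. Lower Bounds for the Joint Small-Ball Probability

### 3.1. Assumptions and Background

The condition under study, at a centre $r$, is

$$\sup_{i\ne j}\mathbb P\big(R_i,R_j\in B(r,h)\big)=O\big(\phi_r(h)^2\big),\qquad h\to0.\tag{P6}$$

Call a Borel set $E$ *flat* if it lies in a finite-dimensional affine subspace and $\nu|_E$ is absolutely continuous with respect to the Lebesgue measure of that subspace. Single points are flat. Fix a countable union $\mathcal E$ of flat sets whose $\nu$-measure is maximal. Every flat set disjoint from $\mathcal E$ is then $\nu$-null.

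Let $N(E,a)$ be the largest size of a subset of $E$ whose points are more than $a$ apart. The balls of radius $a$ centred at a maximal such subset cover $E$.

Write $X=\Gamma_1$ and $Y=\Gamma_2+\dots+\Gamma_m$, and let $\mu'$ be the law of $Y$. Let $Q_{r,h}$ be the law of $(X,Y)$ given $X+Y\in B(r,h)$. Its marginals have the following densities with respect to $\mu$ and $\mu'$:

$$q_{r,h}(x)=\frac{\mu'(B(r-x,h))}{\phi_r(h)},\qquad q'_{r,h}(y)=\frac{\mu(B(r-y,h))}{\phi_r(h)}.$$

**Lemma 1.**

(a) *The supremum in (P6) equals $\Psi_r(h)$, and*
$$1\le\int q_{r,h}^2\,d\mu\le\int (q'_{r,h})^2\,d\mu'=\kappa_r(h).$$

(b) *For $0<\eta<1$, the event $\{q'_{r,h}(Y)\ge\eta\}$ has $Q_{r,h}$-probability at least $1-\eta$. On this event, $\mu(B(X,2h))\ge\eta\,\phi_r(h)$.*

(c) *For Borel $E$ and $u>0$, we have $\nu\{r\in E:\phi_r(h)<u\}\le u\,N(E,h/2)$.*

### 3.2. Comments on the Conditions

By Lemma 1(a), (P6) says that $\kappa_r(h)$ stays bounded as $h\to0$.

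Suppose that $\Gamma_1$ is square integrable and has independent coordinates in an orthonormal basis $(e_j)$. The coordinates of $(R_i)$ are then increasing functions of independent variables. They are associated, hence quasi-associated [15], and their covariances vanish from lag $m$ on. Our bounds therefore apply to covariates with the dependence structure considered in [3].

Two restrictions in our results are necessary. In both examples, $\Gamma_1=\sum_j2^{-j}\xi_je_j$ with independent fair bits $\xi_j\in\{0,1\}$. A $d$-dimensional affine subspace contains at most $2^d$ points of the compact support of $\mu$, so it is $\mu$-null.

**Example 1 (exceptional centres exist).** Take $m=2$ and $r=\sum_j2^{-j}e_j$. If $\xi'_j$ are the bits of $Y$, then $\|X+Y-r\|^2=\sum_j4^{-j}(\xi_j+\xi_j'-1)^2$. This is independent of $Y$, so $\kappa_r(h)=1$ for all $h$.

**Example 2 (equal weights matter).** Replace (1) by $R_i=\Gamma_{i+1}+a\Gamma_{i+2}$, with $a>0$ and $a\ne1$. The numbers $0,1,a,1+a$ are distinct, so $(x,y)\mapsto x+ay$ is injective on $(\operatorname{supp}\mu)^2$. If $\Psi_r(h)>0$ for every $h$, compactness gives points of the support with $x_1+ax_2=x_2+ax_3=r$, and hence $x_1=x_2$. Such $r$ form a null set. Observations at larger lags are independent, so (P6) holds almost everywhere.

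### 3.3. Finite Dimension Is Necessary

**Theorem 1.** *For every $m\ge2$, every law $\mu$ and every $C<\infty$,*
$$\nu\{r\notin\mathcal E:\ \kappa_r(h)\le C\}\longrightarrow0\qquad(h\to0).$$

**Proof of Theorem 1.** For a probability measure $\alpha$ on $\mathcal H$, define

$$|t|_\alpha=\|\alpha(\cdot-t)-\alpha\|_{TV},\qquad U_\varepsilon=\{t\in\mathcal H:|t|_\alpha\le\varepsilon\}.$$

The total variation norm is normalized to be the $L^1$ norm of a density. The proof rests on two lemmas.

**Lemma 2.**

(a) *The function $|\cdot|_\alpha$ is symmetric, subadditive and lower semicontinuous, and it vanishes only at $0$. The set $U_\varepsilon$ is compact for $\varepsilon\le1$.*

(b) *Let $0<\varepsilon_0\le1$ and $a_n\to0$. Suppose that $N(U_{\varepsilon_0},a_n)=O(N(U_\varepsilon,a_n))$ for each $\varepsilon\in(0,\varepsilon_0/2]$. Then there is a finite-dimensional subspace $V$ such that $U_\varepsilon\subset V$ for small $\varepsilon$, and $U_{\varepsilon_0}$ contains a neighbourhood of $0$ in $V$.*

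**Lemma 3.** *If Theorem 1 fails, there are a probability measure $\alpha$, a point $r_0$, a number $\varepsilon_0\in(0,1]$, a sequence $h_n\to0$ and Borel sets $E_\varepsilon\subset\mathcal H\setminus\mathcal E$, increasing in $\varepsilon\in(0,1/8]$, with the following properties.*

(a) *$\nu(E_\varepsilon)>0$ and $E_\varepsilon\subset r_0+U_\varepsilon$.*

(b) *For every Borel $E\subset E_{1/8}$ with $\nu(E)>0$,*
$$N(U_{\varepsilon_0},4h_n)=O\big(N(E,h_n/2)\big).\tag{2}$$

Suppose that the theorem fails, and let $\varepsilon\le\varepsilon_0/2$. Subadditivity shows that the dilate $8(E_{\varepsilon/8}-r_0)$ lies in $U_\varepsilon$. Hence
$$N(E_{\varepsilon/8},h_n/2)\le N(U_\varepsilon,4h_n).$$
By (2), Lemma 2(b) applies with $a_n=4h_n$. Let $d=\dim V$. Then $N(U_{\varepsilon_0},4h_n)\ge ch_n^{-d}$ for some $c>0$, and $E_\varepsilon\subset r_0+V$ for small $\varepsilon$.

The set $E_\varepsilon$ has positive measure and is disjoint from $\mathcal E$, so it is not flat. Thus $d\ge1$, and $E_\varepsilon$ contains a compact set $E$ with $\nu(E)>0$ that is Lebesgue-null in $r_0+V$. The volume of the $h$-neighbourhood of $E$ in $r_0+V$ tends to zero with $h$. Therefore $N(E,h_n/2)=o(h_n^{-d})$, which contradicts (2). $\square$

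**Corollary 1.** *Let $m\ge2$ and let $\mu$ be arbitrary.*

(a) *At almost every $r$ where (P6) holds, $\phi_r(h)\sim c(r)h^{d(r)}$, with $0<c(r)<\infty$ and an integer $d(r)\ge0$.*

(b) *If (P6) holds almost everywhere, then $\mu$ is carried by countably many finite-dimensional affine subspaces.*

(c) *If every finite-dimensional affine subspace is $\mu$-null, then (P6) fails almost everywhere.*

Part (a) also excludes fractal orders $\phi_r(h)\asymp h^\tau$ with non-integer $\tau$. Theorem 1 holds along any sequence of radii. Nothing is gained, therefore, by requiring (P6) only along a sequence of bandwidths common to all centres.

### 3.4. A Power of the Small-Ball Probability Is Lost

**Theorem 2.** *Let $\gamma>0$ and $b\ge1$. There is $\delta=\delta(\gamma,b)>0$, independent of $\mu$ and of $m\ge2$, with the following property. Let $\ell$ be regularly varying at $0$ with index $-\gamma$, and let $A$ be the set of $r$ such that*
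$$\ell(h)\le-\log\phi_r(h)\le b\,\ell(h)\quad\text{for all small }h.\tag{3}$$
*Then for almost every $r\in A$,*
$$\Psi_r(h)\ge\phi_r(h)^{2-\delta}\quad\text{for all small }h.$$

**Proof of Theorem 2.** We use a packing bound that does not depend on the dimension. Write $\mathrm{KL}$ for relative entropy, and let $c_0$ be the constant in Fact A3.

**Lemma 4.** *Let $E\subset B(0,D)\subset\mathbb R^k$ be a finite set whose points are more than $a$ apart. Let $\mathcal X\subset\mathbb R^k$ have at most $e^L$ points, with $L>0$, and let $\mu_1,\mu_2$ be probability measures. Suppose that for each $r\in E$ there is a law $P_r$ of a pair $(X,Y)$, with marginals $P_r^X$ and $P_r^Y$, such that*
$$X\in\mathcal X,\qquad\|X+Y-r\|\le h,\qquad \mathrm{KL}(P_r^X\|\mu_1)\le\Delta,\qquad \mathrm{KL}(P_r^Y\|\mu_2)\le\Delta .$$
*Then for every $T>0$,*
$$(c_0a-\sqrt2\,h)\sqrt{\log|E|}\le(D+h)\Big(5e^T\sqrt\Delta+2\sqrt{L/T}\Big).$$

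It suffices to treat the set $A_0$ on which (3) holds for all $h\le h_0$, with $h_0$ fixed. Put
$$F_h=\{r\in A_0:\ \kappa_r(h_r)<\phi_r(h_r)^{-\delta}\text{ for some }h_r\in[h/2,h]\}.$$
Let $M=5+15/c_0$, $M'=(4b)^{1/\gamma}$, $a=Mh$ and $L=2b(2M)^\gamma\ell(a)$. By regular variation, for small $h$,
$$b\,\ell(M'a)\le\ell(a)/3,\qquad b\sup_{[h/2,h]}\ell\le L.$$
Each ball of radius $M'a$ centred in $A_0$ thus has mass at least $e^{-\ell(a)/3}$. Hence $A_0$ is covered by at most $e^{\ell(a)/3}$ balls of radius $2M'a$. Fix one of them, with centre $r_*$. Let $E$ be a finite subset of $F_h$ in this ball whose points are more than $a$ apart.

For $r\in E$, we have $\phi_r(h_r)\ge e^{-L}$ and $\kappa_r(h_r)\le e^{\delta L}$. Condition $Q_{r,h_r}$ on the event of Lemma 1(b) with $\eta=1/2$. The marginal densities at most double. Since $\mathrm{KL}(P\|Q)\le\log\int(dP/dQ)^2dQ$, Lemma 1(a) bounds the relative entropies of the marginals with respect to $\mu$ and $\mu'$ by $\delta L+\log4$.

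Under the conditioned law, $X$ lies in $\{x:\mu(B(x,2h))\ge e^{-L}/2\}$. This set has a $4h$-net with at most $2e^L$ points. Let $\bar X$ be a nearest point of the net, and let $\Pi$ be the orthogonal projection onto the span of $E-r_*$. The pair $(\Pi\bar X,\Pi(Y-r_*))$ has sum within $5h$ of $r-r_*$, and these maps do not increase relative entropy. Lemma 4, with $5h$ in place of $h$ and $D=2M'a$, gives

$$\sqrt{\log|E|}\le\frac{6M'}{c_0}\Big(5e^T\sqrt{\delta L+\log4}+2\sqrt{(L+\log2)/T}\Big).$$

Choose $T$ large and then $\delta$ small, both depending only on $\gamma$ and $b$. We obtain $\log|E|\le\ell(a)/3$ for all small $h$.

Consequently, $F_h$ is covered by at most $e^{2\ell(a)/3}$ balls of radius $a$ centred in $A_0$. Each has mass at most $e^{-\ell(a)}$, so $F_h$ has outer measure at most $e^{-\ell(Mh)/3}$. This is summable over $h=2^{-n}$, and the Borel–Cantelli lemma completes the proof. $\square$

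### 3.5. The Exact Gaussian Exponent

**Theorem 3.** *Let $(R_0,R_1)$ be jointly Gaussian and centred, with common covariance operator $\Lambda$ and cross-covariance $\rho\Lambda$, where $0<\rho<1$. Suppose that the ordered eigenvalues of $\Lambda$ satisfy $\lambda_j\sim cj^{-1/p}$, with $c>0$ and $0<p<1$. Then for almost every $r$,*
$$\lim_{h\to0}\frac{\log\Psi_r(h)}{\log\phi_r(h)}=\theta(p,\rho):=\left[\frac{(1+\rho)^p+(1-\rho)^p+2p(1+\rho)^{p-1}}{2^p(1+p)}\right]^{1/(1-p)}\in(1,2).$$

For the moving sum (1), $\rho=1-1/m$. The theorem also covers any Gaussian linear process with scalar coefficients and such a spectrum, at each lag with positive correlation. Since $\theta(p,\rho)\to2$ as $p\to0$, the number $\delta$ in Theorem 2 must depend on $\gamma$.

**Proof of Theorem 3.** Write $r=\sum_j\sqrt{\lambda_j}z_je_j$ in the eigenbasis of $\Lambda$. For almost every $r$, we have $n^{-1}\sum_{j\le n}z_j^2\to1$. Put

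$$V_\rho=\tfrac12\big(\|R_0-r\|^2+\|R_1-r\|^2\big)=\Big\|\frac{R_0+R_1}2-r\Big\|^2+\Big\|\frac{R_0-R_1}2\Big\|^2 .$$

The last two terms are independent. With $t_\pm=(1\pm\rho)t$, Gaussian integration gives

$$-\log\mathbb Ee^{-tV_\rho}=\sum_j\Big[\tfrac12\log(1+t_+\lambda_j)+\tfrac12\log(1+t_-\lambda_j)+\frac{t\lambda_jz_j^2}{1+t_+\lambda_j}\Big].$$

Let $k_0=c^p\int_0^\infty\log(1+x^{-1/p})\,dx$. Comparison with integrals and an integration by parts yield, as $t\to\infty$,

$$\sum_j\log(1+t\lambda_j)\sim k_0t^p,\qquad\sum_j\frac{t\lambda_j}{1+t\lambda_j}\sim pk_0t^p .$$

The terms of the second sum are nonincreasing in $j$. By summation by parts, inserting the weights $z_j^2$ does not change its asymptotics. Therefore
$$-\log\mathbb Ee^{-tV_\rho}\sim\tfrac12k_0A(\rho)t^p,$$
where $A(\rho)$ is the numerator in the definition of $\theta$.

The same calculation holds at $\rho=1$, where $V_1=\|R_0-r\|^2$ and $A(1)=2^p(1+p)$. By Fact A6, $-\log\phi_r(h)$ is asymptotic to a constant multiple of $h^{-2p/(1-p)}$, and
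$$\log\mathbb P(V_\rho\le h^2)\sim\theta(p,\rho)\log\phi_r(h).$$

Clearly $\Psi_r(h)\le\mathbb P(V_\rho\le h^2)$. For the reverse bound, set $G(u,v)=\mathbb P(\|R_0-r\|^2\le u,\ \|R_1-r\|^2\le v)$. Symmetry, convexity of the squared norm and Fact A7 give $G(u,v)\le G(\frac{u+v}2,\frac{u+v}2)$. For every integer $J\ge1$, it follows that

$$\mathbb P(V_\rho\le h^2)\le\sum_{k=0}^{2J}G\Big(\frac{(k+1)h^2}J,\frac{(2J-k)h^2}J\Big)\le(2J+1)\,\Psi_r\Big(h\sqrt{1+\tfrac1{2J}}\Big).$$

Let $h\to0$ and then $J\to\infty$ to obtain the limit. Finally, $A$ is strictly decreasing on $[0,1]$ and $A(0)/A(1)=2^{1-p}$, so $1<\theta<2$. $\square$

### 3.6. The Constant in Finite Dimension

**Theorem 4.** *Suppose that $\mu$ has a finite second moment and a bounded density on an affine subspace of dimension $d\ge1$. Then $\kappa_r=\lim_{h\to0}\kappa_r(h)$ exists and is finite almost everywhere, so (P6) holds almost everywhere. Moreover,*
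$$\exp\int\log\kappa_r\,\nu(dr)\ge m^{d/2}.$$
*If $\mu$ is uniform on a $d$-dimensional ball, the left side is at most $\sqrt{\pi d}\,m^{d/2}$.*

**Proof of Theorem 4.** We may work in $\mathbb R^d$. Let $g$ be the density of $\mu$ and let $g_k=g^{*k}$. Lebesgue's differentiation theorem and dominated convergence give, whenever $g_m(r)>0$,

$$\kappa_r=\frac{(g^2*g_{m-1})(r)}{g_m(r)^2}=\frac{\mathbb E[g(X)\mid R_0=r]}{g_m(r)}.$$

Write $\mathrm{Ent}$ for differential entropy, which is finite for $X$ and $R_0$. Jensen's inequality and Fact A5 yield
$$\int\log\kappa_r\,\nu(dr)\ge\mathrm{Ent}(R_0)-\mathrm{Ent}(X)\ge\frac d2\log m .$$

For the uniform law on the unit ball, the first inequality is an equality. The Gaussian maximum entropy bound and Stirling's formula give
$$\mathrm{Ent}(R_0)\le\frac d2\log\frac{2\pi em}{d+2},\qquad\mathrm{Ent}(X)\ge\frac d2\log\frac{2\pi e}d-\frac12\log(\pi d)-\frac1{6d}.$$
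Since $\frac d2\log(1+2/d)\ge\frac1{6d}$, the upper bound follows. $\square$

## 4. Convergence and Confidence Intervals without (P6)

The preceding results limit the hypothesis of [3], but the estimators remain valid far beyond it. The argument for this is routine. Fix $r\in\operatorname{supp}\nu$ and $s\in\mathbb R$, and assume the following.

**(C1)** The law $\mu$ has no atoms. There are i.i.d. pairs $\zeta_j=(\Gamma_j,\epsilon_j)$ such that $S_i$ is a fixed measurable function of $(\zeta_{i+1},\dots,\zeta_{i+m})$.

**(C2)** $f^r(s)>0$ and $F^r(s)<1$. For some $l,b_1,b_2>0$ and all $(r',s')$ near $(r,s)$,
$$|f^{r'}(s')-f^r(s)|+|F^{r'}(s')-F^r(s)|\le l\big(\|r'-r\|^{b_1}+|s'-s|^{b_2}\big).$$

**(C3)** $K$ vanishes outside $[0,1]$ and lies between two positive constants on $[0,1]$. The function $H'$ is a bounded density with compact support.

Write $\phi=\phi_r(h_K)$ and $B_n=h_K^{b_1}+h_H^{b_2}$. As usual, $W_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|W_n|>Cu_n)<\infty$ for some $C$.

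**Theorem 5.** *Assume (C1)–(C3).*

(a) *If $nh_H\phi/\log n\to\infty$, then*
$$\hat F^r(s)-F^r(s)=O_{a.co.}\Big(B_n+\sqrt{\tfrac{\log n}{n\phi}}\Big),\qquad\hat Z^r(s)-Z^r(s)=O_{a.co.}\Big(B_n+\sqrt{\tfrac{\log n}{nh_H\phi}}\Big).$$

(b) *If $nh_H\phi\to\infty$ and $nh_H\phi B_n^2\to0$, then*
$$\sqrt{\frac{nh_H(\mathbb EK_1)^2}{\mathbb EK_1^2}}\,\big(\hat Z^r(s)-Z^r(s)\big)\xrightarrow{D}\mathcal N\Big(0,\frac{Z^r(s)\int H'^2}{1-F^r(s)}\Big).$$

**Proof of Theorem 5.** Let $\hat F_D$, $\hat F_N$ and $\hat f_N$ be the averages of $K_i$, $K_iH_i$ and $K_iH_i'/h_H$, each divided by $\mathbb EK_1$. Then $\hat F^r=\hat F_N/\hat F_D$ and $\hat Z^r=\hat f_N/(\hat F_D-\hat F_N)$. By (C2) and (C3), the three means are $1$, $F^r(s)+O(B_n)$ and $f^r(s)+O(B_n)$.

The normalized summands have sup-norm and variance $O(1/\phi)$ in the first two averages, and $O(1/(h_H\phi))$ in the third. Splitting the indices modulo $m$ gives $m$ sums of i.i.d. terms. Bernstein's inequality then proves (a).

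For (b), put $\chi(h)=\sup_x\mu(B(x,h))$. Since $\mu$ is tight and has no atoms, $\chi(h)\to0$ as $h\to0$. For $k\ge1$, the innovation $\Gamma_{k+m}$ is independent of $(R_0,S_0,R_k-\Gamma_{k+m})$. Hence

$$\mathbb E[K_0H_0'K_kH_k']\le C\chi(h_K)\,\mathbb E[K_0H_0']=o(h_H\phi).$$

On the other hand, $\operatorname{Var}(K_0H_0')\sim h_H\,\mathbb E[K_1^2]\,f^r(s)\int H'^2$, which is of order $h_H\phi$. The finitely many nonzero covariances are therefore negligible, and Fact A8 gives the normal limit of $\hat f_N$. Finally,
$$\hat F_D-\hat F_N=1-F^r(s)+O(B_n)+O_{\mathbb P}\big((n\phi)^{-1/2}\big),$$
and Slutsky's lemma proves (b). $\square$

Under the conditions of (b), the averages of $K_i$ and $K_i^2$ are equivalent in probability to their means. Let $u_{1-\zeta/2}$ denote the standard normal quantile. The interval

$$\hat Z^r(s)\pm u_{1-\zeta/2}\left(\frac{\hat Z^r(s)\int H'^2}{1-\hat F^r(s)}\cdot\frac{\sum_iK_i^2}{h_H(\sum_iK_i)^2}\right)^{1/2}$$

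then has asymptotic coverage $1-\zeta$.

## 5. The Simulation Model Revisited

The simulation in [3] uses Gaussian quadratic polynomials as innovations, with $m=1,4,10$. Theorem 4, with $d=3$, confirms that this model satisfies (P6) almost everywhere.

Now replace the polynomials by Brownian paths in $L^2[0,1]$. Then $p=1/2$, and Theorem 3 gives $\Psi_r(h)=\phi_r(h)^{\theta+o(1)}$ almost everywhere, with

$$\theta=\frac29\Big(\sqrt{1+\rho}+\sqrt{1-\rho}+\frac1{\sqrt{1+\rho}}\Big)^2,\qquad\rho=1-\frac1m .$$

**Table 1.** The Brownian exponent, computed from this formula. The case $m=1$ is independent sampling.

| $m$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $\theta$ | 2 | 1.68 | 1.55 | 1.48 | 1.30 |

Thus (P6) fails almost everywhere for every $m\ge2$. For $m\ge4$, the weaker condition A9 of [5], which requires an exponent above $3/2$, fails almost everywhere too. Theorem 5 still applies to these covariates whenever its other conditions hold.

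## 6. Conclusions and Perspectives

For equally weighted moving sums, the condition $\Psi_r=O(\phi_r^2)$ is finite-dimensional: outside a null set of centres, it implies $\phi_r(h)\sim ch^d$ with an integer $d$. No choice of innovation law avoids this. The estimators need much less, and the absence of atoms is enough to replace (P6) in this model.

We leave two questions open. The first is the best value of $\delta(\gamma,b)$ in Theorem 2. The second is to characterize the coefficient sequences for which Theorem 1 remains true; Example 2 shows that positivity of the coefficients is not sufficient.

## Appendix A

We use the following known results.

**Fact A1** ([16], Theorem 2.4.1). Every locally compact Hausdorff abelian group has an open subgroup topologically isomorphic to the product of some $\mathbb R^d$ and a compact group.

**Fact A2** ([17], 2.10.19). Let $\sigma$ be a finite Borel measure on $\mathcal H$. Let $E$ be a $\sigma$-null Borel subset of an affine subspace of dimension $d\ge1$. Then $\sigma(B(r,h))=o(h^d)$ for Lebesgue-almost every $r\in E$.

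**Fact A3** (Sudakov; [18], Theorem 3.18). There is a universal $c_0>0$ such that $\mathbb E\max_{r\in E}\langle r,G\rangle\ge c_0a\sqrt{\log|E|}$, whenever $G$ is standard Gaussian in $\mathbb R^k$ and the points of the finite set $E\subset\mathbb R^k$ are more than $a$ apart.

**Fact A4** (I-MMSE identity [19]). If $X$ takes finitely many values in $\mathbb R^k$ and $W$ is an independent standard Gaussian vector, then $\int_0^\infty\tau^{-3}\,\mathbb E\|X-\mathbb E[X\mid X+\tau W]\|^2\,d\tau$ equals the Shannon entropy of $X$.

**Fact A5** (entropy power inequality [20]). For i.i.d. vectors in $\mathbb R^d$ with a bounded density and finite variance, $\mathrm{Ent}(X_1+\dots+X_m)\ge\mathrm{Ent}(X_1)+\frac d2\log m$.

**Fact A6** (de Bruijn; [21], Theorem 4.12.9). Let $V\ge0$, $A>0$ and $0<p<1$. If $-\log\mathbb Ee^{-tV}\sim At^p$ as $t\to\infty$, then $-\log\mathbb P(V\le x)\sim(1-p)A^{1/(1-p)}(p/x)^{p/(1-p)}$ as $x\to0$.

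**Fact A7** ([22]). A Gaussian measure $P$ on a separable Hilbert space satisfies $P(C)^2\ge P(A)P(B)$ for Borel sets with $C\supset(A+B)/2$.

**Fact A8** ([23]). Consider a triangular array with centred, $m$-dependent rows, where $m$ is fixed and the row sums have variance $\sigma_n^2>0$. If the entries are bounded by constants that are $o(\sigma_n)$, then the row sums divided by $\sigma_n$ converge in law to $\mathcal N(0,1)$.

**Proof of Lemma 1.** (a) For $1\le k<m$, the sums $R_0$ and $R_k$ are conditionally i.i.d. given $\Gamma_{k+1},\dots,\Gamma_m$. Hence
$$\mathbb P\big(R_0,R_k\in B(r,h)\big)=\mathbb E\Big[\mathbb P\big(R_0\in B(r,h)\mid\Gamma_{k+1},\dots,\Gamma_m\big)^2\Big].$$
By Jensen's inequality, this is nonincreasing in $k$ and at least $\phi_r(h)^2$, which is the value for $k\ge m$. After division by $\phi_r(h)^2$, the case $k=1$ gives $\int(q'_{r,h})^2d\mu'$ and the case $k=m-1$ gives $\int q_{r,h}^2d\mu$.

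(b) The complement of the event has probability $\int_{\{q'_{r,h}<\eta\}}q'_{r,h}\,d\mu'\le\eta$. Since $\|X+Y-r\|\le h$, we have $B(r-Y,h)\subset B(X,2h)$, which gives the second claim.

(c) Cover $E$ by $N(E,h/2)$ balls of radius $h/2$. If one of them contains a point $r$ with $\phi_r(h)<u$, then it lies in $B(r,h)$ and has mass less than $u$. $\square$

**Proof of Lemma 2.** (a) Symmetry and subadditivity follow from translation invariance of the total variation norm. The function $|t|_\alpha$ is the supremum of $\int(f(x+t)-f(x))\,\alpha(dx)$ over continuous $f$ with $|f|\le1$, so it is lower semicontinuous.

Choose a compact set $\mathcal K$ with $\alpha(\mathcal K)>3/4$. For $t\in U_1$, we have $\alpha(\mathcal K-t)>1/4$, so $t\in\mathcal K-\mathcal K$. Thus the closed sets $U_\varepsilon$, $\varepsilon\le1$, are compact. If $|t|_\alpha=0$, all multiples of $t$ lie in the bounded set $U_1$, so $t=0$.

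(b) Let $\mathcal G$ be the additive group of $\mathcal H$ with the invariant metric $|t-t'|_\alpha$. The identity map from $\mathcal G$ to $\mathcal H$ is continuous. Indeed, if $|t_n|_\alpha\to0$, the sequence is eventually in the norm-compact set $U_1$, and by (a) its only possible limit point is $0$.

Let $\varepsilon\le\varepsilon_0/2$, and let $t_1,\dots,t_M\in U_{\varepsilon_0/2}$ be more than $2\varepsilon$ apart in $\mathcal G$. The sets $t_i+U_\varepsilon$ are disjoint norm-compact subsets of $U_{\varepsilon_0}$, so their mutual norm distances are positive. For large $n$, it follows that
$$M\,N(U_\varepsilon,a_n)\le N(U_{\varepsilon_0},a_n).$$
The hypothesis bounds $M$ in terms of $\varepsilon$. Hence $U_{\varepsilon_0/2}$ is totally bounded in $\mathcal G$.

This set is also complete in $\mathcal G$. A Cauchy sequence in it has a norm-convergent subsequence, and lower semicontinuity shows that the whole sequence converges in $\mathcal G$ to the same limit. Therefore $\mathcal G$ is locally compact.

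A compact subgroup of $\mathcal G$ is norm-bounded, hence trivial. By Fact A1, there is a topological isomorphism from some $\mathbb R^d$ onto an open subgroup $V$ of $\mathcal G$. As a map into $\mathcal H$, it is additive and continuous, hence linear. So $V$ is a $d$-dimensional subspace on which the two topologies agree. Since $V$ is open in $\mathcal G$, both conclusions follow. $\square$

**Proof of Lemma 3.** If Theorem 1 fails, there are $C\ge1$, $c>0$ and $h_n\to0$ such that the sets
$$G_n=\{r\in\operatorname{supp}\nu\setminus\mathcal E:\ \kappa_r(h_n)\le C\}$$
satisfy $\nu(G_n)\ge c$.

*Step 1: limits of the conditional laws.* Put $q_n(r,x)=\mathbf 1_{G_n}(r)q_{r,h_n}(x)$ and $q_n'(r,y)=\mathbf 1_{G_n}(r)q'_{r,h_n}(y)$. By Lemma 1(a), these are bounded in $L^2(\nu\otimes\mu)$ and $L^2(\nu\otimes\mu')$. Pass to a subsequence along which they converge weakly to nonnegative functions $q$ and $q'$. Define
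$$\alpha_r=q(r,\cdot)\mu,\qquad\beta_r=q'(r,\cdot)\mu',\qquad w(r)=\alpha_r(\mathcal H).$$
Then $w$ is the weak limit of $\mathbf 1_{G_n}$. So $0\le w\le1$ and $\int w\,d\nu\ge c$, and $w$ vanishes almost everywhere on $\mathcal E$.

Under $Q_{r,h_n}$, we have $\|X-(r-Y)\|\le h_n$. For bounded Lipschitz $f$, this gives
$$\Big|\int f(x)q_n(r,x)\,\mu(dx)-\int f(r-y)q_n'(r,y)\,\mu'(dy)\Big|\le\operatorname{Lip}(f)\,h_n .$$
Integrate the difference over an arbitrary Borel set of $r$, pass to the limit, and let $f$ run through a countable determining class. For almost every $r$, we find that
$$\alpha_r\text{ is the image of }\beta_r\text{ under }y\mapsto r-y.\tag{A1}$$

*Step 2: choice of $\alpha$.* Let $\Omega$ be a Borel set of positive measure, disjoint from $\mathcal E$, on which (A1) holds and $0<w\le1$. The map $r\mapsto(q(r,\cdot),q'(r,\cdot))$ is measurable into the separable space $L^1(\mu)\times L^1(\mu')$. Choose $r_0\in\Omega$ whose image lies in the support of the push-forward of $\nu|_\Omega$. Set $w_0=w(r_0)$, $\alpha=\alpha_{r_0}/w_0$ and
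$$E_\varepsilon=\big\{r\in\Omega:\ \|\alpha_r-\alpha_{r_0}\|_{TV}+\|\beta_r-\beta_{r_0}\|_{TV}\le\varepsilon w_0\big\}.$$
Every $E_\varepsilon$ has positive measure. By (A1), the image of $\beta_{r_0}$ under $y\mapsto r-y$ is the translate of $\alpha_{r_0}$ by $r-r_0$. This translate is therefore at distance $\|\beta_r-\beta_{r_0}\|_{TV}$ from $\alpha_r$. The triangle inequality gives $|r-r_0|_\alpha\le\varepsilon$ on $E_\varepsilon$, which proves (a).

*Step 3: $\alpha$ charges the centres of heavy balls.* Let $E\subset E_{1/8}$ have positive measure. By (a) and Lemma 2(a), $N(E,h_n/2)$ is finite. Put
$$\bar q_n(x)=\frac1{w_0\nu(E)}\int_Eq_n(r,x)\,\nu(dr),\qquad J=\Big\{\frac{d\alpha}{d\mu}\ge\frac14\Big\}.$$
Then $\int\bar q_n^2\,d\mu\le C/w_0^2$ and $\alpha(J)\ge3/4$. By weak convergence,
$$\int_J\bar q_n\,d\mu\longrightarrow\frac1{w_0\nu(E)}\int_E\alpha_r(J)\,\nu(dr)\ge\alpha(J)-\frac18\ge\frac58 .$$

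Now define
$$\eta=\frac{w_0}8,\qquad u_n=\frac{\eta\,\nu(E)}{N(E,h_n/2)},\qquad A_n=\{x:\mu(B(x,2h_n))\ge\eta u_n\}.$$
By Lemma 1(c), the points $r\in E$ with $\phi_r(h_n)<u_n$ have measure at most $\eta\nu(E)$. For every other $r\in E$, Lemma 1(b) gives $\int_{A_n^c}q_n(r,\cdot)\,d\mu\le\eta$. Hence $\int_{A_n^c}\bar q_n\,d\mu\le2\eta/w_0=1/4$.

For large $n$, it follows that $\int_{J\cap A_n}\bar q_n\,d\mu\ge1/4$. The Cauchy–Schwarz inequality gives $\mu(J\cap A_n)\ge w_0^2/(16C)$. Thus
$$\alpha(A_n)\ge\varepsilon_0:=\frac{w_0^2}{64C},$$
and $\varepsilon_0$ does not depend on $E$.

*Step 4: counting.* For $t\in U_{\varepsilon_0}$, we have $\alpha(A_n-t)\ge\varepsilon_0/2$. Let $t_1,\dots,t_M\in U_{\varepsilon_0}$ be more than $4h_n$ apart. Averaging over $x$ with respect to $\alpha$, we find an $x$ such that $x+t_i\in A_n$ for at least $M\varepsilon_0/2$ indices $i$. The corresponding balls $B(x+t_i,2h_n)$ are disjoint, and each has $\mu$-mass at least $\eta u_n$. Therefore
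$$M\le\frac2{\varepsilon_0\eta u_n}=\frac{2\,N(E,h_n/2)}{\varepsilon_0\eta^2\nu(E)},$$
which proves (b). $\square$

**Proof of Corollary 1.** The set where (P6) holds is the union over integers $C$ of the sets $\{r:\kappa_r(h)\le C\text{ for all }h\le1/C\}$. These are Borel, since $\kappa_r$ is right-continuous in $h$. By Theorem 1, each lies in $\mathcal E$ up to a null set.

(a) Let $E$ be a flat set in an affine subspace of dimension $d\ge1$. Lebesgue's theorem gives $\nu(E\cap B(r,h))\sim c(r)h^d$, with $0<c(r)<\infty$, for almost every $r\in E$. Fact A2, applied to $\nu|_{\mathcal H\setminus E}$, shows that the rest of the ball has mass $o(h^d)$. At an atom, the claim holds with $d=0$.

(b), (c) We have $\nu(\mathcal E)=\int\mu(\mathcal E-y)\,\mu'(dy)$, and each $\mathcal E-y$ lies in a countable union of finite-dimensional affine subspaces. In (b), $\nu(\mathcal E)=1$, so $\mu(\mathcal E-y)=1$ for some $y$. In (c), the integrand vanishes, so $\nu(\mathcal E)=0$. $\square$

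**Proof of Lemma 4.** Let $G$ be standard Gaussian in $\mathbb R^k$, and let $\mathbf r$ maximize $\langle r,G\rangle$ over $E$. Given $G$, draw $(X,Y)$ from $P_{\mathbf r}$. Write $I$ for mutual information. The hypotheses give
$$I(G;X)\le\Delta,\qquad I(G;Y)\le\Delta,\qquad I(G;\mathbf r,X,Y)=I(G;\mathbf r)\le\log|E| .$$

A law $P$ on $\mathbb R^k$ with mean $v$ satisfies $\|v\|^2\le2\,\mathrm{KL}(P\|\mathcal N(0,\mathrm{Id}))$, by the Donsker–Varadhan inequality for linear functions. Apply this to the law of $G$ given a random element $\xi$, and use Cauchy–Schwarz. For any square-integrable $v(\xi)$, we get
$$\mathbb E\langle v(\xi),G\rangle\le\sqrt{2I(G;\xi)\,\mathbb E\|v(\xi)\|^2}.\tag{A2}$$

Let $W$ be a further independent standard Gaussian vector. Put $\tilde X=X+\tau W$ and $\hat X=\mathbb E[X\mid\tilde X]$. Set $D'=D+h$ and $\tau_0=D'\sqrt{T/L}$. By Fact A4,
$$\int_0^\infty\frac{\mathbb E\|X-\hat X\|^2}{\tau^2}\,\frac{d\tau}\tau\le L .$$
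So we can choose $\tau\in[\tau_0,e^T\tau_0]$ with $\mathbb E\|X-\hat X\|^2\le\sigma^2$, where $\sigma=\tau\sqrt{L/T}$. This choice gives $D'\le\sigma\le e^TD'$. Since $\|X+Y\|\le D'$, we also have $\mathbb E\|Y+\hat X\|^2\le4\sigma^2$.

Next, $I(G;X,\tilde X)=I(G;X)\le\Delta$. Given $(G,X,Y)$, the law of $\tilde X$ is $\mathcal N(X,\tau^2\mathrm{Id})$. Comparing it with $\mathcal N(-Y,\tau^2\mathrm{Id})$, which depends only on $Y$, gives
$$I(G;Y,\tilde X)=I(G;Y)+I(G;\tilde X\mid Y)\le\Delta+\frac{\mathbb E\|X+Y\|^2}{2\tau^2}\le\Delta+\frac{D'^2}{2\tau^2}.$$

Decompose
$$\mathbf r=(X-\hat X)+(Y+\hat X)+(\mathbf r-X-Y).$$
Apply (A2) to the three terms, with $\xi=(X,\tilde X)$, $(Y,\tilde X)$ and $(\mathbf r,X,Y)$ respectively:

$$\begin{aligned}\mathbb E\langle\mathbf r,G\rangle&\le\sigma\sqrt{2\Delta}+2\sigma\Big(\sqrt{2\Delta}+\frac{D'}\tau\Big)+h\sqrt{2\log|E|}\\&\le D'\Big(5e^T\sqrt\Delta+2\sqrt{L/T}\Big)+h\sqrt{2\log|E|}.\end{aligned}$$

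By Fact A3, the left side is at least $c_0a\sqrt{\log|E|}$. $\square$
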